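\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title{When Scalar Tests Are Exact for Real-Centered SRG Bounds: Cactus, Bidirectional and Bottleneck-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a real static interconnection of components whose scaled relative graphs (SRGs) lie in sectors, that is, in discs, half-planes or disc exteriors symmetric about the real axis. We call the interconnection exact if, for all sectors, nonsingularity for complex scalar components implies the existence of a diagonal certificate. For discs, such a certificate proves stability for multivariable and nonlinear components. We classify the exact networks among all trees of cores that are reciprocal, cyclic or free of rank-one bottlenecks. Let a core have $n$ legs, $e$ of which lead to a nonreciprocal core. After cycles that continue one another are merged, the network is exact if and only if every core has $n+e\le5$, or is reciprocal or cyclic with $e\le2$, or has rank two with $e=0$. Otherwise the scalar test already fails for signals in $\R^3$. In particular, a cactus network is exact if and only if its loops of length at least three lie along one path of its block tree. We also find all undirected graphs that are exact for every real weighting. Sufficiency holds for arbitrary cores, while necessity is proved for the three types above.
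\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} scaled relative graph (SRG) represents a multivariable or nonlinear component by a planar region \cite{RHY,CFS}. Ideally, a network would then be analyzed by plain complex arithmetic: replace each component by a number in its region and check that the characteristic determinant never vanishes. For disc-shaped regions this scalar test is necessary for robust stability. Where it is also sufficient, graphical analysis loses nothing.

The known SRG rules do not give sufficiency in general. The sum and product rules need a chord or arc property \cite{RHY}, which discs have but intermediate regions can lose. Yang, Chen and Qiu \cite{YCQ} extended these rules to the $\theta$-symmetric SRG and obtained necessary and sufficient conditions for a single loop. For cactus networks they obtained a sufficient test, which enlarges the intermediate regions to chord and arc hulls. Exact graphical conditions are also available for two components \cite{Phantom,ZZBC}. This raises the question studied here: \emph{on which networks is the scalar test correct without any enlargement?}

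For regions bounded by circles symmetric about the real axis, the question is when the structured singular value $\mu$ of a real matrix equals its scaling bound $\nu$ after every real loop transformation. The equality $\mu=\nu$ is known for three blocks \cite{Doyle,PD}, symmetric matrices \cite{YK} and nonnegative matrices \cite{CS}; the last class is not preserved by loop transformations. Secant criteria treat single loops \cite{AS,Pates}, and Arcak \cite{Arcak} characterized diagonal stability on cactus graphs. The closest result is due to Troeng \cite{Troeng}, who proved $\mu=\nu$ for real matrices with five blocks and gave one counterexample with six. These results leave open which larger networks are exact.

The contributions of this paper are as follows.
\begin{enumerate}[1)]
\item We give a necessary and sufficient condition for exactness of trees of reciprocal, cyclic and bottleneck-free cores (Theorem~\ref{thm:main}). The five-block bound turns out to be local: it applies to each core separately, with some legs counted twice.
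\item We show that a bottleneck-free network with six or more components is exact only if it is reciprocal or has rank two (Corollary~\ref{cor:dense}).
\item We determine all exact cactus networks, and all connected undirected graphs that are exact for every real weighting (Corollaries~\ref{cor:cactus} and \ref{cor:graph}).
\item For exact networks and real-centered discs, stability with single-input single-output (SISO) linear components implies incremental stability with multivariable nonlinear ones (Theorem~\ref{thm:dyn}).
\end{enumerate}

Several ideas come from earlier work. The use of the rank bound of \cite{Barvinok,Pataki} follows \cite{Troeng}. The tree description is modeled on Cunningham's split decomposition \cite{Cunningham}. For diagrams built by adding or multiplying one disc at a time, sufficiency is essentially the calculus of \cite{RHY}. Our three-branch obstruction resembles a forbidden minor for rank-two optima over correlation matrices \cite{ELV}.

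Section~\ref{sec:pre} gives the definitions and Section~\ref{sec:main} states the classification. Sections~\ref{sec:suf} and \ref{sec:nec} prove it. Section~\ref{sec:app} applies it to stability, and Section~\ref{sec:con} concludes.

We write $j=\sqrt{-1}$, $\|\cdot\|$ for Euclidean and spectral norms, and $\mathcal{RH}_\infty$ for the real rational proper stable functions. The submatrix of $M$ with rows $X$ and columns $Y$ is $M[X,Y]$. A minor is \emph{off-diagonal} if its row and column sets are disjoint. \emph{Generic} means outside a proper algebraic subset.

\section{Preliminaries}\label{sec:pre}

\subsection{Networks and Sectors}

Let $M\in\R^{N\times N}$ interconnect components $P_i$ through
\begin{equation}\label{eq:net}
u_i=\sum\nolimits_k M_{ik}y_k,\qquad y_i=P_iu_i .
\end{equation}
Each index is a \emph{leg}, with signal $\xi_i=(u_i,y_i)$. We identify the \emph{network} with the subspace $V=\{\xi\in(\R^2)^N:u=My\}$. A \emph{loop transformation} is a real change of basis in each copy of $\R^2$, and it produces an \emph{equivalent} network. For example, replacing $y_i$ by $y_i-z_iu_i$ turns $M$ into
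\[
G(z)=(I-M\diag z)^{-1}M .
\]
The cut rank $\lambda(X)=\rank M[X,X^c]$ is invariant, because $\lambda(X)+|X|$ is the dimension of the projection of $V$ onto the legs in $X$. The network is \emph{connected} if $\lambda(X)\ge1$ for all nonempty proper $X$, that is, if $M$ is irreducible.

A \emph{sector} is an indefinite real quadratic form $\pi$ on $\R^2$. It extends to vector signals as
\[
\pi(u,y)=A\|u\|^2+2B\langle u,y\rangle+C\|y\|^2 .
\]
For $u,y\in\C=\R^2$, the ratios $y/u$ with $\pi\le0$ fill a closed disc, half-plane or disc exterior $D\subset\C\cup\{\infty\}$, symmetric about the real axis. An operator has its SRG in $D$ when its increments satisfy $\pi\le0$.

Given sectors $\pi_1,\dots,\pi_N$, an \emph{$m$-dimensional solution} is a nonzero $\xi\in V\otimes\R^m$ with $\pi_i(\xi_i)\le0$ for all $i$. It is \emph{planar} if $m=2$. A planar solution exists if and only if some scalars $z_i\in D_i$ make the network singular.

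\begin{definition}
A network is \emph{exact} if, for all sectors, the existence of a solution implies the existence of a planar solution.
\end{definition}

The constraints are linear in the Gram matrix of $\xi$, which is an arbitrary positive semidefinite matrix of rank at most $m$. We write $\langle q,X\rangle$ for the value of a quadratic form $q$ on a Gram matrix $X$. By convex separation, there is no solution in any dimension if and only if there is a \emph{diagonal certificate}: weights $d_i>0$ with $\sum_i d_i\pi_i$ positive definite on $V$.

Choose coordinates with $\pi_i=y_i^2-u_i^2$. If $V$ has a nonzero element with $y=0$, a planar solution exists. Otherwise $V=\{u=Ty\}$ for a real matrix $T$. Then a planar solution exists if and only if $\mu(T)\ge1$, where $\mu$ refers to complex diagonal perturbations. A certificate exists if and only if $\nu(T)=\inf_D\|DTD^{-1}\|<1$, with $D$ positive diagonal. Nonzero multiples of $T$ are equivalent to $T$. Hence a network is exact if and only if $\mu(T)=\nu(T)$ for every equivalent real matrix $T$.

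\subsection{Trees of Cores}

\begin{definition}
A \emph{core} is a connected network with $n\ge3$ legs. It is
\begin{enumerate}[(i)]
\item \emph{reciprocal} if it is equivalent to a symmetric matrix;
\item a \emph{cycle} if, for some cyclic order of the legs, it is equivalent to $\{\xi:\xi_i=(x_i,x_{i+1}),\ x\in\R^n\}$, where $x_{n+1}=x_1$;
\item of \emph{rank two} if it is equivalent to a matrix of rank at most two;
\item \emph{bottleneck-free} if $\lambda(X)\ge2$ whenever $2\le|X|\le n-2$.
\end{enumerate}
\end{definition}

Reciprocity means that $\sum_i\omega_i(\xi_i,\tilde\xi_i)=0$ on $V\times V$ for some nonzero area forms $\omega_i$. Equivalently, $d_iM_{ik}=d_kM_{ki}$ for some nonzero real $d_i$. A cycle is therefore not reciprocal. Rank two means that one can pick a nonzero functional on each leg so that, on $V$, these functionals span at most two dimensions.

In a \emph{tree of cores}, each edge identifies the signal on a leg of one core with the signal on a leg of another. The remaining legs carry the components. In a core, the signals on all legs but one determine the last, so the component signals determine all internal signals. The \emph{branch} at a leg of a core is everything beyond that leg, possibly a single component. The leg is \emph{active} if its branch contains a nonreciprocal core.

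\begin{definition}
A tree of cores is \emph{regular} if each core is reciprocal, a cycle or bottleneck-free, and no two adjacent cycles together form a cycle.
\end{definition}

The last requirement is only a normalization, since such cycles can be merged.

To \emph{freeze} a leg is to confine its signal to a real line. Freezing some legs on the lines $y_k=z_ku_k$ leaves a principal submatrix of $G(z)$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:generic}
For a core and generic real $z$, the matrix $G=G(z)$ has the following properties.
\begin{enumerate}[(i)]
\item Its off-diagonal entries are nonzero.
\item If the core is bottleneck-free, its off-diagonal $2\times2$ minors are nonzero.
\item If the core is a cycle, or is bottleneck-free and nonreciprocal, then $G_{ik}G_{kl}G_{li}\ne G_{ki}G_{lk}G_{il}$ for all distinct $i,k,l$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rep}
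In any branch, all components but one can be frozen so that the signal space of the branch maps isomorphically onto the plane of its entry leg and onto the plane of the remaining component.
\end{lemma}

Thus any leg of a core can be made to act as a single component, or be frozen on any real line.

\section{Classification of Exact Networks}\label{sec:main}

\begin{theorem}\label{thm:main}
Let a connected network be given by a tree of cores. For each core, let $n$ be its number of legs and $e$ its number of active legs. The network is exact if every core satisfies one of the following:
\begin{enumerate}[(a)]
\item $n+e\le5$;
\item the core is reciprocal or a cycle, and $e\le2$;
\item the core has rank two, and $e=0$.
\end{enumerate}
If the tree is regular, this condition is also necessary. When it fails for a regular tree, some sectors admit a three-dimensional solution but no planar solution.
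\end{theorem}

All three cases force $e\le2$. Hence the nonreciprocal cores of an exact regular tree lie along a path. For a single core we obtain the following, since a cycle with $n\ge4$ is not bottleneck-free.

\begin{corollary}\label{cor:dense}
A bottleneck-free network with $N$ components is exact if and only if $N\le5$, or it is reciprocal, or it has rank two.
\end{corollary}

Almost every real matrix is bottleneck-free. The failure exhibited by the six-block example of \cite{Troeng} therefore occurs, after a loop transformation, for almost every real matrix of size at least six.

\section{Construction of Planar Solutions}\label{sec:suf}

To \emph{terminate} $k$ legs is to impose $k$ complex linear equations on their signals. A single leg is terminated by a line $\zeta\subset\C^2$. A subtree with all legs terminated is \emph{singular} if it carries a nonzero complex signal. Counting equations shows that the signal space of a subtree with $L$ legs has dimension at least $L$.

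\begin{lemma}\label{lem:glue}
Cut a terminated tree at an edge. The tree is singular if and only if both parts are singular when the cut leg is terminated by a common line $\zeta$.
\end{lemma}

\begin{proof}
Suppose both parts are singular. If one of the two signals vanishes on the cut leg, extend it by zero. Otherwise rescale them to agree there.

Conversely, take a nonzero signal of the tree. If it is nonzero on the cut leg, it defines $\zeta$. Otherwise one part is singular for every $\zeta$, and the other is singular for some $\zeta$ by the dimension count.
\end{proof}

The next lemma allows all sectors in a reciprocal subtree to be replaced by one inequality. Its last step is the usual argument for symmetric matrices \cite{YK}.

\begin{lemma}\label{lem:takagi}
Consider a subtree of reciprocal cores, with sectors on a set $g$ of its legs. There are coordinates on $g$ in which the sectors read $y_i^2\le u_i^2$ and the following holds for any termination of the other legs by lines. If the subtree is singular under $y_g=\Delta u_g$ for a complex matrix with $\|\Delta\|\le1$, then it is singular for a diagonal such $\Delta$.
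\end{lemma}

\begin{proof}
Rescale the area forms core by core so that they cancel on internal edges. For $i\in g$, first bring the sector to the stated form. Then multiply $(u_i,y_i)$ by a scalar, and reverse the sign of $y_i$ if needed, so that $\omega_i=u_i\tilde y_i-y_i\tilde u_i$.

The area form vanishes on a leg terminated by a line. Hence, with $g$ left open, the complex signal space has dimension at least $|g|$ and satisfies $u_g^T\tilde y_g=y_g^T\tilde u_g$. If it has a nonzero element with $y_g=0$, take $\Delta=0$. Otherwise $u_g=Sy_g$ with $S=S^T$, and the hypothesis gives $\|S\|\ge1$. Takagi's factorization \cite{HJ} provides $y\ne0$ with $Sy=\|S\|\bar y$. Then $|y_i|\le|u_i|$ for every $i\in g$.
\end{proof}

In these coordinates put $q_g=\sum_{i\in g}(y_i^2-u_i^2)$. We use the same notation when $g$ is a single component.

\begin{lemma}\label{lem:ranktwo}
Let a core of a connected network have rank two and $e=0$, and let $g$ range over the component sets of its branches. If the network has a solution, then it has a nonzero complex signal with $q_g\le0$ for all $g$.
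\end{lemma}

\begin{proof}
We may assume $V=\{u=Ty\}$. Minimize $\|DTD^{-1}\|$ over positive diagonal $D$ that are constant on each $g$. The minimum $\gamma$ is attained because $T$ is irreducible, and $\gamma\ge1$ because a solution exists. Absorb $D$ into the coordinates and put $p_g=\sum_{i\in g}(\gamma^2y_i^2-u_i^2)$. Then $\sum_gp_g$ is positive semidefinite on $V$, with a kernel $L\ne0$.

No combination of the $p_g$ is positive definite on $L$, since a small multiple of it would improve the scaling. By separation, the cone of $X\succeq0$ with range in $L$ and $\langle p_g,X\rangle=0$ for all $g$ is nonzero. Take $X$ on an extreme ray. As $q_g\le p_g$, it suffices to show $\rank X\le2$.

Let $V_c$ be the signal space of the core, and let $b\in L$. The functional $\sum_gp_g(b,\cdot)$ vanishes on $V$. A signal of a branch that vanishes on the entry leg extends by zero to $V$. So $p_g(b,\cdot)$ is a functional $b'_g$ of the entry signal alone. Every core signal extends to $V$ by Lemma~\ref{lem:rep}. Hence $b\mapsto b'=(b'_g)$ is a linear map from $L$ to $V_c^\perp$.

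Rank two gives a product $\Lambda$ of $n$ lines, one on each leg, such that $V_c\cap\Lambda$ has codimension at most two in $V_c$. The space $V_c^\perp\cap\Lambda^\perp=(V_c+\Lambda)^\perp$ has the same codimension in $V_c^\perp$. If $\rank X\ge3$, the range of $X$ thus contains nonzero $a,b$ such that the core signal of $a$ lies in $\Lambda$ and $b'\in\Lambda^\perp$. Then $p_g(a,b)=0$ for every $g$. Both matrices $X\pm\varepsilon(ab^T+ba^T)$ lie in the cone for small $\varepsilon$, which contradicts extremality.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
We first reduce cycles in case (b) to case (a). View a cycle as a polygon whose sides are its legs, and mark two sides, including the active ones. If $n>3$, cut off the triangle formed by a marked side and an adjacent unmarked side, and mark the new diagonal. Repeating this splits the cycle into three-leg cores, each with an inactive leg. The value of $e$ at other cores does not change. So we may assume that every core in case (b) is reciprocal.

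Let the \emph{skeleton} be the smallest subtree containing all nonreciprocal cores, or any one core if there are none. Its edges are the active legs of its cores. For a skeleton core $c$, let $W_c$ consist of $c$ and its inactive branches. In case (b), let all components of $W_c$ form one group $g$. In cases (a) and (c), form one group per inactive branch. Use the coordinates of Lemma~\ref{lem:takagi} on each group.

Now take a solution in any dimension. On a skeleton edge $f$ it has a $2\times2$ Gram matrix $\Gamma_f$. If $\Gamma_f\ne0$, the vectors $v\in\C^2$ for which $\mathrm{Re}(vv^H)$ is a multiple of $\Gamma_f$ form a conjugate pair of lines $\zeta_f,\bar\zeta_f$. Choose a core $c$ such that the solution is nonzero on $W_c$. Let $\mathcal C$ be the set of skeleton cores reached from it through edges with $\Gamma_f\ne0$.

We claim that each $W_c$ with $c\in\mathcal C$ carries a nonzero complex signal such that $q_g\le0$ for all its groups and the Gram matrix on each active leg $f$ is a multiple of $\Gamma_f$. In case (c) this is Lemma~\ref{lem:ranktwo}. In the other cases, restrict to signals that vanish wherever $\Gamma_f=0$, and consider their Gram matrices $X\succeq0$. Fix the trace of $X$ and all but one of the $\langle q_g,X\rangle$ at their values for the given solution. Impose proportionality to each nonzero $\Gamma_f$, which takes two equations. This gives at most $n+e\le5$ equations in case (a), and at most $1+2e\le5$ in case (b).

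The remaining $\langle q_g,X\rangle$ attains its minimum at an extreme point of this nonempty compact set. An extreme point of a set cut from the positive semidefinite cone by $k$ linear equations has rank $r$ with $r(r+1)/2\le k$ \cite{Barvinok,Pataki}. So $r\le2$, which proves the claim.

On an edge $f$ leaving $\mathcal C$, fix scalars in the sectors of the far side, and let $\zeta_f$ be a line that makes the far side singular. By the claim, each $W_c$ is singular with a contraction on each group and with $\zeta_f$ or $\bar\zeta_f$ on each active leg. The contractions can be made diagonal. In case (b) this is Lemma~\ref{lem:takagi}. In the other cases, apply Lemmas~\ref{lem:glue} and \ref{lem:takagi} to one branch at a time.

Conjugating all terminations of a part preserves singularity and the sectors. Working outward from one core, we can therefore make adjacent parts use the same line on their common edge. Lemma~\ref{lem:glue} then makes the whole network singular for scalars in the sectors.
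\end{proof}

\section{Obstructions to Exactness}\label{sec:nec}

We first make three legs exactly critical, so that they admit many Gram matrices. Small sectors on three further legs then select one of rank three.

Freezing is harmless in this section. Suppose that a partly frozen network has a three-dimensional solution but no planar one. By compactness, this remains true when the frozen lines are widened to sufficiently thin sectors.

\subsection{A Criterion in Projective Three-Space}

Consider a network with legs $\{1,2,3\}\cup K$ and coordinates $(x,w)$, where $x\in\R^3$ and $w=(y_k)_{k\in K}$. Sectors $\pi_1,\pi_2,\pi_3$ are \emph{balanced} if, on the subspace $w=0$,
\begin{enumerate}[(i)]
\item they sum to zero and span a two-dimensional space $\Pi$;
\item $\langle\pi_i,X\rangle=0$ for $i=1,2,3$ and some $X\succ0$;
\item every quadratic form in $x$ is a sum $\sum_{i=1}^3\phi_i(\xi_i)$ of quadratic forms on the three legs.
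\end{enumerate}
Define linear forms $\ell_k,\ell'_k$ in $x$ by
\begin{align*}
u_k&=\ell_k(x)+O(\|w\|),\\
\pi_1+\pi_2+\pi_3&=-2\sum\nolimits_{k\in K}y_k\ell'_k(x)+O(\|w\|^2).
\end{align*}
The quadratic forms in $x$ modulo $\Pi$ form a four-dimensional space, which we view as a projective three-space. In it, let $\mathcal L_k$ be the span of $\ell_k^2$ and $\ell_k'^2$.

\begin{proposition}\label{prop:gap}
If three of the $\mathcal L_k$ are distinct lines that do not lie in a common plane, then some sectors admit a three-dimensional solution but no planar solution.
\end{proposition}

\begin{proof}
Freeze the other legs of $K$ at $y_k=0$. Some plane meets the three lines in three noncollinear points. If two of the lines are coplanar, a generic plane does. Otherwise, fix a point of the third line. Just one line through it meets the first two, and a generic plane through the point does not contain that line.

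Planes correspond to symmetric matrices $X$ that annihilate $\Pi$. The plane $X$ meets $\mathcal L_k$ at
\[
\tau_k=\langle\ell_k'^2,X\rangle\ell_k^2-\langle\ell_k^2,X\rangle\ell_k'^2 .
\]
So the $\tau_k$ are independent modulo $\Pi$ for generic $X$, and hence for some $X_*\succ0$ of trace one. Rescale $u_k$ so that $\langle\ell_k^2,X_*\rangle=\langle\ell_k'^2,X_*\rangle$. Then $\Pi$ and the forms $\ell_k^2-\ell_k'^2$ span five dimensions, and only multiples of $X_*$ annihilate them all.

A planar signal cannot have Gram matrix $X_*$. By compactness there is $\delta>0$ such that
\begin{equation}\label{eq:delta}
F(x):=\sum\nolimits_k\bigl(\|\ell_k(x)\|-\|\ell'_k(x)\|\bigr)^2\ge2\delta
\end{equation}
for all unit $x\in\R^3\otimes\R^2$ with $\pi_i(x)=0$, $i=1,2,3$. Choose forms $\phi_i$ with
\[
\sum\nolimits_i\phi_i=\sum\nolimits_k(\ell_k^2+\ell_k'^2)-\delta\|x\|^2\quad\text{on } w=0 .
\]
For small $\varepsilon>0$, use the sectors $\pi_i+\varepsilon\phi_i$ on legs $1,2,3$ and $y_k^2-\varepsilon^2u_k^2$ on the other three legs.

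Suppose planar solutions exist along a sequence $\varepsilon\to0$. They satisfy $\|w\|=O(\varepsilon\|x\|)$, so we may take $\|x\|=1$. Adding the first three constraints and applying the Cauchy--Schwarz inequality gives
\[
0\ge\varepsilon\bigl(F(x)-\delta\bigr)+O(\varepsilon^2).
\]
A limit point thus has $F(x)\le\delta$. It also has $\pi_i(x)\le0$, hence $\pi_i(x)=0$, for $i=1,2,3$. This contradicts \eqref{eq:delta}.

For a three-dimensional solution, take $x$ with Gram matrix $X_*+\varepsilon Y$ and set $y_k=\varepsilon(1-\kappa)\ell'_k(x)$, with $\kappa>0$ small and fixed. The last three constraints hold for small $\varepsilon$. The first three sectors take the values $\varepsilon(\langle\pi_i,Y\rangle+h_i)+O(\varepsilon^2)$, where the $h_i$ do not depend on $Y$ and
\[
h_1+h_2+h_3=2\kappa\sum\nolimits_k\langle\ell_k'^2,X_*\rangle-\delta<0 .
\]
By property (i), $Y$ can be chosen to make the three leading coefficients equal. They are then all negative.
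\end{proof}

\subsection{Balanced Sectors on a Core}

Write a core of a regular tree as $u=Gy$ with $G=G(z)$ generic. Choose three legs $J=\{1,2,3\}$ and let $K$ contain the others. The image of the quadratic forms of leg $i\in J$ in the projective space is called the \emph{axis} $\mathcal A_i$.

\emph{Reciprocal cores.} Here $G[J,J]$ is a diagonal matrix plus a rank-one matrix $pq^T$ with no zero entries. On $w=0$, the signal of leg $i$ is therefore equivalent to the pair
\[
s=q^Ty_J,\qquad v_i=q_iy_i-c_is ,
\]
where the $c_i$ are free parameters with sum one. Since $v_1+v_2+v_3=0$, the sectors $\pi_i=sv_i$ are balanced. The axes are $\mathcal A_i=\mathrm{span}(s^2,v_i^2)$. They are three distinct noncoplanar lines.

\emph{Nonreciprocal cores.} On $w=0$, the choices of $y_J$
\[
(0,G_{13},-G_{12}),\quad(-G_{23},0,G_{21}),\quad(G_{32},-G_{31},0)
\]
make the signal vanish on legs $1,2,3$, respectively. Their determinant is $G_{13}G_{32}G_{21}-G_{12}G_{23}G_{31}\ne0$. Let $x$ be the coordinates in this basis. Then leg $i$ reads the two coordinates other than $x_i$. This unordered pair of functionals, each up to scale, is the \emph{frame} of leg $i$. For a cycle it consists of the two cycle coordinates on that leg.

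For parameters $t_1,t_2,t_3>0$, the sectors
\[
\pi_1=\frac{x_2^2}{t_2}-\frac{x_3^2}{t_3},\quad
\pi_2=\frac{x_3^2}{t_3}-\frac{x_1^2}{t_1},\quad
\pi_3=\frac{x_1^2}{t_1}-\frac{x_2^2}{t_2}
\]
are balanced. Modulo $\Pi$, a form $x^TQx$ has the coordinates $(\sum_it_iQ_{ii};\,Q_{23},Q_{13},Q_{12})$. Thus $\mathcal A_1=\{(*;*,0,0)\}$, and similarly for $\mathcal A_2,\mathcal A_3$. The axes are again distinct and noncoplanar.

\begin{lemma}\label{lem:lines}
Let the core be bottleneck-free and nonreciprocal, with $n\ge4$. For generic $z$ and $t$, the following hold.
\begin{enumerate}[(i)]
\item The $\mathcal L_k$, $k\in K$, are distinct lines, each skew to every axis.
\item If $\det G[\{k,l,h\},J]\ne0$ for $k,l,h\in K$, then $\mathcal L_k,\mathcal L_l,\mathcal L_h$ are not coplanar.
\item The frame of a leg in $J$ differs from any frame fixed in advance.
\end{enumerate}
\end{lemma}

\begin{proof}
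We have $\ell_k=\sum_i\alpha_{ki}x_i$, where
\[
\alpha_{ki}=\pm\det G[\{k,i\},J\setminus\{i\}]\ne0 .
\]
The vector $\alpha_k$ is the row $G[k,J]$ written in the new basis. Each $x_i$ is read by two legs, and their readings differ by a form $\sum_k\beta_{ki}y_k$. For $i=3$, this difference is a nonzero multiple of
\[
G_{23}(u_1-G_{11}y_1-G_{12}y_2)-G_{13}(u_2-G_{21}y_1-G_{22}y_2),
\]
the only relation between legs $1$ and $2$ on $w=0$. So $\beta_{k3}$ is a nonzero multiple of $G_{23}G_{1k}-G_{13}G_{2k}\ne0$. Likewise $\beta_{k1},\beta_{k2}\ne0$. With suitable signs, $\ell'_k=\sum_i\beta_{ki}x_i/t_i$.

Write $\hat\alpha=(\alpha_2\alpha_3,\alpha_1\alpha_3,\alpha_1\alpha_2)$. Then $\mathcal L_k$ is spanned by
\begin{align*}
a_k&=\Bigl(\sum\nolimits_it_i\alpha_{ki}^2;\ \hat\alpha_{k1},\ \hat\alpha_{k2},\ \hat\alpha_{k3}\Bigr),\\
b_k&=\Bigl(t_1t_2t_3\sum\nolimits_i\beta_{ki}^2/t_i;\ t_1\hat\beta_{k1},\ t_2\hat\beta_{k2},\ t_3\hat\beta_{k3}\Bigr).
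\end{align*}
Modulo $\mathcal A_1$, these are $(\hat\alpha_{k2},\hat\alpha_{k3})$ and $(t_2\hat\beta_{k2},t_3\hat\beta_{k3})$, which are independent for generic $t$. The other axes are treated in the same way.

For $k\ne l$, Lemma~\ref{lem:generic}(ii) shows that $\alpha_k,\alpha_l$ are not parallel, so neither are $\hat\alpha_k,\hat\alpha_l$. The last three coordinates of $a_k,a_l,b_k$ have determinant $\sum_it_i\hat\beta_{ki}(\hat\alpha_k\times\hat\alpha_l)_i$, a nonzero polynomial. Hence $\mathcal L_k\ne\mathcal L_l$, proving (i).

For (ii), $\det[a_k,a_l,a_h,b_k]$ is a quadratic form in $t$. Its coefficient of $t_1^2$ is
\[
\pm\hat\beta_{k1}\alpha_{k1}\alpha_{l1}\alpha_{h1}\det[\alpha_k,\alpha_l,\alpha_h]\ne0 .
\]

For (iii), change $z_k$ by $\varepsilon$, so that $y_k=\varepsilon u_k$. The two readings of $x_3$ then differ by $\varepsilon\beta_{k3}\ell_k(x)+O(\varepsilon^2)$. Up to scale, the functional that leg $1$ shares with leg $2$ becomes $x_3\pm\varepsilon\beta_{k3}\alpha_{k2}x_2+O(\varepsilon^2)$. Its direction is therefore a nonconstant rational function of $z$.
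\end{proof}

The next lemma explains why an active leg counts twice.

\begin{lemma}\label{lem:axis}
Let $i\in J$ be an active leg of a core $c$ in a regular tree, and let $z$ be generic. All but two components of its branch can be frozen so that one takes over the sector $\pi_i$ and the other is an additional leg $k\in K$. For generic parameters of the balanced sectors, $\mathcal L_k=\mathcal A_i$.
\end{lemma}

\begin{proof}
Take a nonreciprocal core $c'$ in the branch that is nearest to $c$. Keep its entry leg and two other legs, and freeze the rest generically. On the cores between $c$ and $c'$, freeze generically all legs off the connecting path. By Lemmas~\ref{lem:generic} and \ref{lem:rep}, the branch becomes a nonreciprocal three-leg network. In its normal form, leg $i$ reads $(a,b)$ and the two components read $(a',b)$ and $(a,a')$.

Give the first component the sector $\pi_i(a',b)$. On the second, set $u_k=a$ and $y_k=a'-a$. If $\pi_i(a,b)=Aa^2+2Bab+Cb^2$, then $\ell_k=a$ and $\ell'_k=-(Aa+Bb)$. Since
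\[
\ell_k'^2-A\pi_i=(B^2-AC)b^2,\qquad B^2-AC>0,
\]
we get $\mathcal L_k=\mathcal A_i$ whenever $B\ne0$.

It remains to ensure that $B$ does not vanish for all parameters. If $c$ is reciprocal, such vanishing would mean that neither $s^2$ nor $sy_i$ has an $ab$ term. This is impossible, as $s$ and $y_i$ are independent. If $c$ is nonreciprocal, it would mean that $\{a,b\}$ is the frame of leg $i$ in $c$. We exclude this as follows.

Suppose a reciprocal core lies between $c$ and $c'$. In its normal form, with legs $1,2$ on the path, freezing leg $3$ at $v_3=-\rho s$ transmits $(s,v_1)$ to $(s,\rho s-v_1)$. Varying $\rho$ moves every frame.

Suppose instead that $c$ and $c'$ are adjacent. If one of them is not a cycle, it is bottleneck-free with at least four legs, and Lemma~\ref{lem:lines}(iii) applies to it. If both are cycles, equal frames would glue the two polygons into one cycle, contrary to regularity.
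\end{proof}

The last ingredient is proved in the Appendix.

\begin{lemma}\label{lem:complete}
Let $G\in\R^{n\times n}$ with $n\ge6$. If all its off-diagonal $2\times2$ minors are nonzero and all its off-diagonal $3\times3$ minors vanish, then $G$ is a diagonal matrix plus a matrix of rank two.
\end{lemma}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Let a core violate (a), (b) and (c). We apply Lemma~\ref{lem:axis} to the active legs in $J$ and Lemma~\ref{lem:rep} to all other legs of the core. By Proposition~\ref{prop:gap}, it suffices to find three distinct noncoplanar lines.

If $e\ge3$, let $J$ consist of three active legs and use the three axes.

If $e\le2$, the core is bottleneck-free and nonreciprocal, with $n+e\ge6$. For $e=1$ or $2$, put the active legs in $J$. This gives $e$ axes and $n-3$ lines from the core, at least three in total. By Lemma~\ref{lem:lines}(i), they are distinct and include a skew pair.

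For $e=0$, we have $n\ge6$ and the core does not have rank two. Changing the diagonal of $G$ is a loop transformation, so Lemma~\ref{lem:complete} gives a nonzero off-diagonal $3\times3$ minor. Let $J$ be its column set and apply Lemma~\ref{lem:lines}(i) and (ii).
\end{proof}

\section{Network Stability Analysis}\label{sec:app}

\subsection{From SISO Linear to Nonlinear Components}

Add an external input to each $u_i$ in \eqref{eq:net}.

\begin{theorem}\label{thm:dyn}
Let $M$ satisfy the condition of Theorem~\ref{thm:main}, and let $D_i=\{z:|z-c_i|\le r_i\}$ with $c_i\in\R$ and $r_i>0$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item $\det(I-M\diag z)\ne0$ for all $z_i\in D_i$.
\item The network is stable for all SISO $P_i\in\mathcal{RH}_\infty$ with Nyquist plots in $D_i$.
\item A diagonal certificate exists.
\item For every $m$ and all operators $P_i$ on $L_2^m$ with SRGs in $D_i$, the network is uniquely solvable and has finite incremental gain.
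\end{enumerate}
If a connected network given by a regular tree violates the condition, then for some equivalent real matrix and unit discs, (ii) holds while the network is unstable for some $P_i\in\mathcal{RH}_\infty^{3\times3}$ with $\|P_i\|_\infty\le1$.
\end{theorem}

\begin{proof}
Exactness gives (i)$\Rightarrow$(iii). Under (iii), a diagonal scaling makes $T=G(c)\diag r$ a strict contraction. Since $P_i=c_iI+r_i\Delta_i$ with $\Delta_i$ nonexpansive, the contraction principle gives (iv), and the small gain theorem gives (ii).

Every $z_i\in D_i$ equals $P_i(j)$ for a real constant in $D_i$, or for $P_i(s)=c_i+\rho(a-s)/(a+s)$ with $a>0$ and real $|\rho|\le r_i$. If (i) fails, these components make the return difference singular at $s=j$. Then (ii) and (iv) both fail.

For the last statement, transform the sectors of Theorem~\ref{thm:main} to unit discs. As there is no planar solution, the network is $u=Ty$ with $\mu(T)<1$, and (ii) follows from the maximum modulus principle. The three-dimensional solution satisfies $y_i=\Delta_iu_i$ for real $3\times3$ contractions $\Delta_i$. The components $\Delta_i/(s+1)$ give a closed-loop pole at $s=0$.
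\end{proof}

\subsection{Cactus Networks}

The \emph{block tree} of a connected graph joins each block to the cut vertices it contains. It yields a tree of cores. First remove the diagonal of $M$ by a loop transformation. At a cut vertex $i$, let $v_q$ be the input arriving from block $q$. The signals $(v_q,y_i)$ and $(\sum_qv_q,y_i)$ form a reciprocal core, because they share one coordinate and the others obey a sum rule. A block with at least three vertices is a core with its own submatrix of $M$. A block with two vertices only identifies two legs.

A directed graph is a \emph{cactus} if it is strongly connected and distinct simple loops share at most one vertex \cite{Arcak}. Its blocks are its loops. Call a loop \emph{long} if it has at least three vertices.

\begin{corollary}\label{cor:cactus}
A cactus network with arbitrary nonzero real weights is exact if and only if its long loops lie on one path of its block tree.
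\end{corollary}

\begin{proof}
Networks with $N\le2$ are exact \cite{Doyle}. Otherwise the long loops are the nonreciprocal cores. They are cycles, and no two are adjacent, so the tree is regular. Theorem~\ref{thm:main} reduces to $e\le2$ at every core. This says that the smallest subtree containing the long loops has no branching point.
\end{proof}

For instance, the seven-vertex sunflower of \cite{YCQ} has two long loops and is exact. For real-centered discs its scalar test needs no hull. The same holds for any chain of loops, whatever their number and lengths.

\begin{example}
Let three negative feedback loops of length three share one vertex, whose component is the gain $2/3$. Let the other six components lie in the disc $|z-1|\le1$. The return difference is $I+\frac23(L_1+L_2+L_3)$, where each $L_q$ is a product of two components.

A scalar in the disc satisfies $|z|\le2\cos\angle z$. The cosines of the angles of a triangle have product at most $1/8$. Hence $\mathrm{Re}\,L_q\ge-1/2$, with equality only at $L_q=-1/2\pm j\sqrt3/2$. Three such imaginary parts cannot cancel, so the scalar test passes. By compactness it still passes with a small disc around $2/3$.

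Now take three axes at angles of $120^\circ$ in a plane of $\R^3$. Let both components of loop $q$ be the rotation by $60^\circ$ about axis $q$, so that $\|P-I\|=1$. A normal vector $x$ of the plane satisfies $(L_1+L_2+L_3)x=-\frac32x$, and the network is singular.
\end{example}

\subsection{Bidirectional Networks}

A \emph{weighting} of an undirected graph is a real matrix $M$, not necessarily symmetric, whose nonzero off-diagonal entries are exactly those at the edges. A \emph{book} is a complete bipartite graph $K_{2,k}$, with or without the edge between its two hubs.

\begin{corollary}\label{cor:graph}
Every weighting of a connected undirected graph is exact if and only if its blocks with at least three vertices satisfy one of the following.
\begin{enumerate}[(i)]
\item There is at most one, and it is a book or has at most five vertices.
\item There are several and they lie on one path of the block tree. The two outermost have at most four vertices, and the others are triangles.
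\end{enumerate}
\end{corollary}

\begin{proof}
A book has rank two: pick $y_i$ at the hubs and $u_i$ at the other vertices. Theorem~\ref{thm:main} now gives sufficiency.

For necessity, take generic weights. Each block in question contains a graph cycle and is thus nonreciprocal. If both sides of a cut of the block have at least two vertices, two disjoint edges cross it, since otherwise the block would have a cut vertex. So the block is bottleneck-free and the tree is regular.

By Theorem~\ref{thm:main}, it remains to show that a rank-two block with $n\ge6$ is a book. Its cut ranks are at most two, so it has no three disjoint edges. It therefore has no graph cycle of length five or more, and being 2-connected it has a four-cycle. Every path between two vertices of this four-cycle through outside vertices must join opposite corners and have one inner vertex. Otherwise it would create a longer cycle. For the same reason, once one pair of opposite corners is joined in this way, the other pair is joined neither by such a path nor by a chord. Hence the block is a book.
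\end{proof}

\section{Conclusions}\label{sec:con}

For trees of reciprocal, cyclic and bottleneck-free cores, we have determined when complex arithmetic on real-centered SRG bounds is lossless. The answer is a count at each core, with reciprocal, cyclic and rank-two cores as the only exceptions to the bound of five. It settles the question for every real cactus network.

Three limits should be noted. Necessity is not proved for cores of other types, although Proposition~\ref{prop:gap} remains available for them. The sectors that witness failure may be half-planes or disc exteriors in the original coordinates. Discs with nonreal centers, which arise for general $\theta$-symmetric SRGs, are not treated.

\appendices
\section{Proofs of Some Technical Results}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
It suffices to show that each quantity is not identically zero in $z$.

(i) The power series of $G_{ik}$ is a sum over walks from $k$ to $i$. A shortest path contributes a monomial that no other walk produces.

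(ii) Suppose the minor with rows $k,o$ and columns $i,h$ vanishes identically. Put $\kappa=G_{ki}/G_{oi}$ and
\[
Y=\{p\notin\{k,o\}:G_{kp}\equiv\kappa G_{op}\}.
\]
Then $i,h\in Y$. Let $p,p'\in Y$ and $l\notin Y\cup\{k,o\}$. Differentiate the identity $G_{kp}G_{op'}\equiv G_{kp'}G_{op}$ using $\partial G_{ab}/\partial z_l=G_{al}G_{lb}$. This gives
\[
(G_{kl}-\kappa G_{ol})(G_{lp}G_{op'}-G_{lp'}G_{op})\equiv0 .
\]
The first factor is not identically zero, so the second is. All rows of $G[Y^c,Y]$ are then multiples of row $o$. Hence $\lambda(Y^c)=1$, a contradiction.

(iii) For a cycle, freezing all other legs generically leaves a cycle with three legs. This is nonreciprocal, whereas equality of the two products would make it reciprocal.

For a bottleneck-free core, suppose equality holds identically for the triple $\{1,2,3\}$, and let $l$ be another leg. Put $H_{ik}=G_{ik}/(G_{il}G_{lk})$. Varying $z_l$ replaces $G_{ik}$ by $G_{il}G_{lk}(H_{ik}+\rho)$, with $\rho$ ranging over an interval. Hence the multisets $\{H_{12},H_{23},H_{31}\}$ and $\{H_{21},H_{32},H_{13}\}$ coincide. By (ii), $H_{12}$ equals neither $H_{13}$ nor $H_{32}$. So $H_{12}=H_{21}$, which is the equality for $\{1,2,l\}$.

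Replacing one index at a time gives the equality for every triple. Then $d_1=1$ and $d_i=G_{1i}/G_{i1}$ satisfy $d_iG_{ik}=d_kG_{ki}$, and the core is reciprocal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
We use induction on the number of cores. At the first core of the branch, keep the entry leg and one other leg. By induction, the latter can be made to act as a single component, and the remaining legs can be frozen generically. What is left of the core is a $2\times2$ matrix with nonzero off-diagonal entries. Its signal space maps isomorphically onto each of its two legs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Fix $i$. For disjoint pairs $R,C$ not containing $i$, let $\gamma(R,C)$ be the unique value of the $(i,i)$ entry that makes $G[R\cup\{i\},C\cup\{i\}]$ singular. On the columns $C\cup\{i\}$, the rows outside this set span a two-dimensional space, and any two of them form a basis. So $\gamma(R,C)$ depends only on $C$. By transposition, it also depends only on $R$.

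Since $n-1\ge5$, any two overlapping pairs that avoid $i$ are disjoint from a common pair that avoids $i$. Hence $\gamma$ is constant.

Replace each $G_{ii}$ by this constant. For any pair $R$, every row is now a combination of the rows in $R$ on the columns outside $R$. Any three columns avoid some pair $R$, so they are dependent.
\end{proof}

\end{document}
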